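# On the number of fluctuations of an iterative algorithm for common fixed point and generalized equilibrium problems in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the $\varepsilon$-jumps of Song's viscosity algorithm on convex subsets of the unit ball of $\mathbb R^d$. For viscosity weights $n^{-\nu}$, $0<\nu<1$, and a constant step size, the worst-case number has exact order $\varepsilon^{-2}$ in the plane. In any dimension it is $O(\varepsilon^{-c\sqrt d})$, where $c$ is absolute and so does not depend on the contraction constant $\kappa$. For $d\ge3$, every deterministic method that converges to the same point and reads finitely many of the mappings per step makes at least order $\varepsilon^{-p}$ jumps in the worst case, where $p=2+c'\min\{\kappa/\sqrt{1-\kappa^2},d^{1/3}\}$. The gap between $d^{1/3}$ and $d^{1/2}$ is left open.

**MSC:** 47H09; 47J25; 15A45

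**Keywords:** equilibrium problem; fixed point; nonexpansive mapping; fluctuation bound; lower bound

## 1 Introduction and preliminaries

The equilibrium problem of Fan [1] and of Blum and Oettli [2] contains variational inequalities and convex minimization as special cases. It is often solved together with a fixed point problem by anchored or viscosity iterations; see [3, 4]. Song [5] combined viscosity with the $W$-mappings of Shimoji and Takahashi [6] and proved strong convergence for an infinite family of nonexpansive mappings. His theorem has no uniform rate of convergence, because the $n$th mapping is not read before step $n$. One can still ask how often the iterates move by $\varepsilon$. Bounds on this number are the usual substitute for a rate, and they imply rates of metastability; see [7, 8].

In this paper, we study this number in a fixed dimension $d$. We show that its exponent is $2$ in the plane for every contraction constant $\kappa$, and is strictly larger than $2$ when $d\ge3$ and $\kappa>0$. The supremum of the exponent over $\kappa$ lies between constant multiples of $d^{1/3}$ and $d^{1/2}$. Thus it is unbounded, but grows more slowly than the dimension. The lower bounds hold for all of Song's parameter choices and for every sequential method (Definition 1.6). The upper bounds assume $\alpha_n=n^{-\nu}$ with $0<\nu<1$, and a constant step size.

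For a constant anchor, the exponent $2$ along the implicit path comes from a Pythagorean inequality; compare [9]. Rates of metastability for viscosity methods are given in [10]. The closest power bounds that we know are the quasi-orthogonality estimates for Galerkin solutions on nested subspaces [11–13]. Their exponents depend on stability constants, which here degenerate as $\kappa\to1$, whereas our upper exponent depends only on $d$.

Our examples use vertical sets in Heisenberg groups. Such sets were studied by Kozhevnikov [14], who used lacunary series, and by Antonelli and Young [15], who found vertical curves of dimension greater than $2$ in the first Heisenberg group. We also use low-rank approximation of the matrix $\operatorname{sgn}(j-i)$, as in [16], and rescaling by linear maps, as in [17]. The main new tool is Theorem 2.2.

Throughout, $B$ is the closed unit ball of $\mathbb R^d$, $C\subset B$ is nonempty, closed and convex, and $P_C$ is the metric projection. The mapping $f:C\to C$ is $\kappa$-Lipschitz with $0\le\kappa<1$. We put $G=I-f$ and $\mu=1-\kappa$, so that
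$$\langle Gx-Gy,x-y\rangle\ge\mu\|x-y\|^2 .$$
The mapping $A:C\to\mathbb R^d$ is $\alpha$-inverse-strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$. The bifunction $F:C\times C\to\mathbb R$ satisfies:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

The mappings $S_i:C\to C$ are nonexpansive. We write $\Omega$ for the set of their common fixed points $z$ with $F(z,y)+\langle Az,y-z\rangle\ge0$ for all $y\in C$. Data with all these properties and with $\Omega\ne\emptyset$ are called *admissible*.

The following definitions and known results will be used.

**Lemma 1.1** [2, 18] *For $r>0$ and $x\in\mathbb R^d$, exactly one point $z=T_rx\in C$ satisfies $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive. Hence $T_r(I-rA)$ is nonexpansive if $r\le2\alpha$.*

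**Definition 1.2** [6] Let $0<\gamma_i\le l<1$. Put $U_{n,n+1}=I$, $U_{n,k}=\gamma_kS_kU_{n,k+1}+(1-\gamma_k)I$ for $k=n,\dots,1$, and $W_n=U_{n,1}$.

Each $W_n$ is nonexpansive, and
$$\|W_{n+1}x-W_nx\|\le\gamma_1\cdots\gamma_{n+1}\|S_{n+1}x-x\|\le2l^{n+1}.\tag{1.1}$$
So $W_n$ converges uniformly on $C$ to a nonexpansive mapping $W$. Song's algorithm starts from $x_1\in C$ and sets
$$y_n=T_{r_n}(x_n-r_nAx_n),\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)W_n\big(\alpha_nf(W_nx_n)+(1-\alpha_n)y_n\big).\tag{1.2}$$

**Lemma 1.3** [5, Theorem 2.1] *Let the data be admissible, and suppose that*

- (a) *$0<a\le\beta_n\le b<1$ and $0<\inf r_n\le\sup r_n<2\alpha$;*
- (b) *$\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
- (c) *$r_{n+1}-r_n\to0$.*

*Then the sequence (1.2) converges to the unique point $x$ with $x=P_\Omega f(x)$.*

For matrices, $\|\cdot\|_1$ is the trace norm and $\|\cdot\|_2$ is the Frobenius norm.

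**Lemma 1.4** *Let $X,Y$ be positive semidefinite matrices with the same trace $t>0$.*

1. (Quantum Pinsker inequality [19].) *If the range of $X$ lies in that of $Y$, then $\operatorname{tr}X(\ln X-\ln Y)\ge\|X-Y\|_1^2/(2t)$.*
2. (Powers–Størmer inequality [20].) *$\|X^{1/2}Y^{1/2}\|_1\ge\operatorname{tr}X^{1/2}Y^{1/2}\ge t-\frac12\|X-Y\|_1$.*

**Definition 1.5** The number $\mathcal N_\varepsilon\{x_n\}$ of *$\varepsilon$-jumps* is the supremum of those $N$ for which there are $m_1<n_1\le m_2<\dots\le m_N<n_N$ with $\|x_{m_i}-x_{n_i}\|\ge\varepsilon$ for all $i$.

**Definition 1.6** A *sequential method* is a deterministic rule which, for all admissible data, produces a sequence converging to the point $x=P_\Omega f(x)$, and which produces each term after inspecting only finitely many of the $S_i$. It may know those mappings and the other data completely.

By Lemma 1.3, (1.2) is a sequential method under (a)–(c).

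**Definition 1.7** A finite or infinite sequence $\{q_k\}$ in $C$ is an *$f$-chain* if $\langle Gq_k,q_j-q_k\rangle\ge0$ whenever $k<j$.

Every subsequence of an $f$-chain is an $f$-chain.

## 2 Main results

**Theorem 2.1** *There is an absolute constant $c_1>0$ with the following property. Let $d\ge2$ and $0\le\kappa<1$, and put*
$$p=2\quad(d=2),\qquad p=2+c_1\min\Big\{\frac{\kappa}{\sqrt{1-\kappa^2}},\,d^{1/3}\Big\}\quad(d\ge3).$$
*There are a linear $\kappa$-Lipschitz mapping $f:B\to B$ and constants $m_0,\varepsilon_0>0$, depending only on $d$ and $\kappa$, such that the following holds. For every sequential method and every $0<\varepsilon<\varepsilon_0$, there are admissible data with this $f$, with $C=B$, $F=0$, $A=0$, and with metric projections $S_i$, on which*
$$\mathcal N_\varepsilon\{x_n\}\ge m_0\varepsilon^{-p}.$$

*Proof* **Step 1.** First, we reduce the theorem to the construction of chains. Let $q_0,\dots,q_N$ be an $f$-chain in $B$, and let $K_k=\operatorname{conv}\{q_k,\dots,q_N\}$. These sets decrease, and $q_k=P_{K_k}f(q_k)$.

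We define the $S_i$ in stages $k=0,\dots,N$. At stage $k$, finitely many have been fixed, each being some $P_{K_j}$ with $j<k$. Provisionally set all the others equal to $P_{K_k}$. Then $\Omega=K_k$, so the output converges to $q_k$. Choose $n_k$, larger than the earlier choices, with $\|x_{n_k}-q_k\|\le\varepsilon/2$. Now fix all the mappings inspected up to step $n_k$. Later stages do not change $x_1,\dots,x_{n_k}$. For the family used at stage $N$ we obtain
$$\mathcal N_\varepsilon\{x_n\}\ge\mathcal N_{2\varepsilon}\{q_k\}.$$
It therefore suffices to find finite $f$-chains with at least a constant times $\varepsilon^{-p}$ jumps of size $\varepsilon$, for $\varepsilon$ running through a geometric sequence.

**Step 2.** If $d=2$ or $\kappa=0$, take $f=0$. For $0<\delta\le1/4$, put
$$q_k=\tfrac12(\cos2\delta)^{-k}\big(\cos\delta,\,(-1)^k\sin\delta\big),\qquad0\le k\le1/(8\delta^2).$$
These points lie in $B$, since $-\ln\cos2\delta\le4\delta^2$. For $k<j$ we have $\langle q_k,q_j\rangle\ge\|q_k\|\|q_j\|\cos2\delta\ge\|q_k\|^2$, so they form a chain. Consecutive points are at least $\sin\delta$ apart. This gives $p=2$.

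**Step 3.** Next, let $d\ge3$ and $\kappa=\sin\phi$ with $0<\phi<\pi/2$, and put $s=\tan\phi$. For $\xi=(w,z)$ and $\xi'=(w',z')$ in $\mathbb C^m\times\mathbb R$, define
$$\omega(w,w')=\operatorname{Im}\sum_r\bar w_rw'_r,\qquad\Lambda(\xi,\xi')=z'-z+\omega(w,w').$$
Call a linearly ordered set *$s$-vertical* if $\Lambda(\xi,\xi')\ge\|w'-w\|^2/s$ whenever $\xi$ precedes $\xi'$. We show that a bounded $s$-vertical set yields chains if $2m+1\le d$.

Regard $\mathbb C^m\times\mathbb R$ as a subspace of $\mathbb R^d$. Put $\chi=e^{\mathrm i\phi}\cos\phi$ and $f(w,\zeta)=((1-\chi)w,0)$, with $f=0$ on the orthogonal complement. Since $|1-\chi|=\kappa$, this mapping is $\kappa$-Lipschitz. Let $y=z\sin\phi\cos\phi-\frac12\|w\|^2\cos^2\phi$. If $\xi$ precedes $\xi'$, expansion gives
$$E:=\langle\chi w,w'-w\rangle+y'-y=\Lambda(\xi,\xi')\sin\phi\cos\phi-\tfrac12\|w'-w\|^2\cos^2\phi\ge\tfrac12\|w'-w\|^2\cos^2\phi .$$
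The set is bounded and $|y'-y|\le E+\|w\|\|w'-w\|$. Hence $(y'-y)^2\le b_1E$ for a constant $b_1$.

Map $\xi$ to $q=(tw,\zeta)$, where $\zeta=(\frac14+2t^2y)^{1/2}$. Take $t>0$ so small that always $\zeta\ge\frac14$ and $q\in B$, and that $8b_1t^2\le1$. Then $|\zeta'-\zeta|\le4t^2|y'-y|$, and
$$\langle Gq,q'-q\rangle=t^2E-\tfrac12(\zeta'-\zeta)^2\ge t^2E(1-8b_1t^2)\ge0 .$$
Thus increasing sequences are mapped to $f$-chains, and $\|q'-q\|\ge t\|w'-w\|$.

Both examples below have the form $w=\sum_{k\ge0}w_k$ and $z=z_0-\sum_{k<\ell}\omega(w_k,w_\ell)$, where $k$ now indexes summands. For two such points, bilinearity gives
$$\Lambda(\xi,\xi')=z_0'-z_0+\sum_{k\ge0}\Big[\omega(w_k,w_k')+\sum_{\ell>k}\omega(w_k-w_k',\,w_\ell+w_\ell')\Big].\tag{2.1}$$

**Step 4.** Take $m=1$, $\eta=\min\{s,1\}/1600$, $\rho=1/10$ and $\lambda=100(1+\eta)$. For $x\in[0,1]$, put
$$w_k(x)=\rho^ke^{\mathrm i\lambda^kx},\qquad z_0(x)=x/(2\eta).$$
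Let $\tau=x'-x>0$, and choose $j\ge0$ with $\lambda^j\tau\le1<\lambda^{j+1}\tau$. The $k$th bracket in (2.1) is at least
$$\rho^{2k}\big[\sin(\lambda^k\tau)-\tfrac29\min\{\lambda^k\tau,2\}\big].$$
For $k\le j$, this is at least $\frac12(1+\eta)^k\tau$. The brackets with $k>j$ sum to at least $-2\rho^{2j+2}$. Therefore
$$\Lambda\ge\frac{(1+\eta)^{j+1}\tau}{2\eta}-2\rho^{2j+2}\ge\Big(\frac1{2\eta}-2\Big)\rho^{2j+2}\ge\frac{\rho^{2j}}{400\eta}.$$
Also $|w'-w|\le(\frac{10}9+\frac29)\rho^j\le2\rho^j$. So the set, ordered by $x$, is $s$-vertical.

If $\tau=\lambda^{-j}$, then $|w'-w|\ge(2\sin\frac12-\frac19-\frac29)\rho^j\ge\rho^j/2$. We obtain $\lfloor\lambda^j\rfloor$ jumps of size $\rho^j/2$. The resulting exponent is
$$\log_{10}\lambda\ge2+\min\{s,1\}/4800.\tag{2.2}$$

**Step 5.** Let $N\ge2$ and $m\ge8(2+\ln N)^3$. Put $t_r=(2r-1)\pi/N$. For $|k|<N$,
$$\operatorname{sgn}k=\frac1N\sum_{r=1}^N\cot(t_r/2)\sin(kt_r).$$
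Indeed, $\cot(t/2)\sin kt=1+2\sum_{0<j<k}\cos jt+\cos kt$ for $k\ge1$, and $\sum_r\cos jt_r=0$ for $0<j<N$. The inequality $|\cot x|\le1/\min\{x,\pi-x\}$ on $(0,\pi)$ gives
$$L:=\frac1N\sum_r|\cot(t_r/2)|\le2+\ln N .$$

Draw $\theta_1,\dots,\theta_m$ independently, giving the value $t_r\operatorname{sgn}\cot(t_r/2)$ the probability $|\cot(t_r/2)|/(NL)$. Put $e_i=\sqrt{L/m}\,(e^{\mathrm i\,i\theta_1},\dots,e^{\mathrm i\,i\theta_m})$ for $1\le i\le N$. Then $\omega(e_i,e_j)$ depends only on $j-i$ and has mean $\operatorname{sgn}(j-i)$. By Hoeffding's inequality, it deviates from its mean by more than $\frac12$ with probability at most $2e^{-m/(8L^2)}<1/N$. So we can fix an outcome with
$$\|e_i\|^2=L,\qquad|\omega(e_i,e_j)-\operatorname{sgn}(j-i)|\le\tfrac12\quad\text{for all }i,j.$$

Order the infinite words $(i_0,i_1,\dots)$ over $\{1,\dots,N\}$ lexicographically. Put $\rho=1/32$, $w_k=\rho^ke_{i_k}$ and $z_0=0$. If one word precedes another and they first differ at position $j$, then (2.1) gives
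$$\Lambda\ge\rho^{2j}\Big(\frac12-\frac{3\rho^2}{2(1-\rho^2)}-\frac{6\rho}{(1-\rho)(1-\rho^2)}\Big)\ge\frac{\rho^{2j}}4,\qquad\|w'-w\|^2\le5L\rho^{2j}.\tag{2.3}$$
The set is therefore $20L$-vertical. Changing $i_n$ from $1$ to $2$ moves $w$ by at least $\rho^n/(2\sqrt L)$, because $\omega(e_1,e_2-e_1)\ge\frac12$. The $N^n$ prefixes of length $n$ give $N^n$ such jumps. The resulting exponent is $\ln N/\ln32$.

Finally, put $\sigma=\min\{s,d^{1/3}\}$. If $\sigma<1000$, then (2.2) is at least $2+10^{-7}\sigma$. Otherwise, take $N=\lfloor e^{\sigma/40}\rfloor$ and $m=\lceil8(2+\ln N)^3\rceil$. Then $20L\le s$, $2m+1\le d$, and $\ln N/\ln32\ge2+\sigma/300$. The theorem follows with $c_1=10^{-7}$. □

The upper bound rests on the following result about sign patterns.

**Theorem 2.2** *There is an absolute constant $c_2\ge1$ with the following property. Let $u_1,\dots,u_N,v_1,\dots,v_N\in\mathbb R^D$ have norm at most $1$, and suppose that*
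$$\langle u_i,v_j\rangle\ge0\quad(i<j),\qquad\langle u_i,v_j\rangle\le0\quad(i>j).\tag{2.4}$$
*If $|\langle u_i,v_i\rangle|\ge\delta>0$ for every $i$, then $N\le(2/\delta)^{c_2\sqrt D}$.*

*Proof* We may assume that all the vectors have norm $1$. In this proof, $\lesssim$ and $O(\cdot)$ involve only absolute constants. Steps 1–4 use only (2.4), and assume that $N$ is divisible by $2^n$, where $n\ge2$.

Bisect $\{1,\dots,N\}$ repeatedly. Let $J0$ and $J1$ be the left and right halves of a block $J$. Let $\mathbb E_\ell$ denote the mean over the $2^\ell$ blocks $J$ of generation $\ell$. Write
$$m_J,\ P_J,\ K_J\quad\text{for the means over }i\in J\text{ of}\quad u_i,\ u_iu_i^{T},\ u_i\otimes u_i\otimes u_i,$$
and $m_J',Q_J,L_J$ for the corresponding means of the $v_i$. Each of these is the average of its values on $J0$ and $J1$. Also $\operatorname{tr}P_J=\operatorname{tr}Q_J=1$. Our aim is to show that $P_J$ and $Q_J$ become far apart within $O(\sqrt D)$ generations.

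Tensors carry the Euclidean norm. For a matrix $M$, let $M_{(1)}$ and $M_{(2)}$ denote its action on the first and second factors of a tensor of order two or three, and put $M^{[2]}=M_{(1)}M_{(2)}$. For $R\succ0$, put $\|X\|_R=\|(R^{-1/2})^{[2]}X\|$. Note that
$$R\preceq tR'\quad\Longrightarrow\quad\|X\|_{R'}\le t\|X\|_R.\tag{2.5}$$

Suppose that $\Xi P_J\Xi^T\preceq I$. Then $\|\operatorname{mean}_{J}a_i\Xi u_i\|^2\le\operatorname{mean}_Ja_i^2$ for all scalars $a_i$. Apply this to the second factor of $T=\Xi^{[2]}K_J$, and sum over the coordinates of the other two. For every matrix $M$ we get
$$\|M_{(2)}T\|^2=\|M_{(1)}T\|^2\le\operatorname{mean}_J\|M\Xi u_i\|^2\le\|M\|_2^2.\tag{2.6}$$
The same holds for $L_J$ and $Q_J$.

**Step 1.** First, we bound the total variation of these moments. Fix $\theta>0$, and put $\hat P_J=P_J+\theta I$ and $\hat Q_J=Q_J+\theta I$. Let $e(J)$ be the sum of
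$$\|m_{J1}-m_J\|^2+\theta\|P_{J1}-P_J\|_{\hat P_J}^2+\theta\|K_{J1}-K_J\|^2_{\hat P_J}$$
and the analogous expression for the $v_i$. We claim that, uniformly in $\theta$,
$$\sum_{\ell<n}\mathbb E_\ell\,e(J)\lesssim1.\tag{2.7}$$

It suffices to treat the $u_i$. The first terms sum to at most $1$, because $m_J$ is a martingale in the unit ball.

For the others, apply $(\hat P_J^{-1/2})^{[2]}$. The matrices $\hat P$ of the two halves become $I\pm\Delta$, where $-I\prec\Delta\prec I$. Their tensors $K$ become $T\pm V$. Then
$$\ln\det\hat P_J-\tfrac12\big(\ln\det\hat P_{J0}+\ln\det\hat P_{J1}\big)=-\tfrac12\ln\det(I-\Delta^2)\ge\tfrac12\|\Delta\|_2^2 .$$
Since $0\le\ln\det(\hat P_J/\theta)\le1/\theta$, telescoping gives $\sum_\ell\mathbb E_\ell\|\Delta\|_2^2\le2/\theta$.

Put $\Theta_J=\|K_J\|^2_{\hat P_J}=\|T\|^2$. By the first inequality of (2.6) with $M=I$, we have $\Theta_J\le1/\theta$. For $\mathbf R\succ0$, one has $\langle X,\mathbf R^{-1}X\rangle\ge2\langle X,Z\rangle-\langle Z,\mathbf RZ\rangle$. Use this with $X=T\pm V$, $Z=T\pm V/2$ and $\mathbf R=(I\pm\Delta)^{[2]}$. Averaging over the signs and using (2.6), we find
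$$\begin{aligned}
\tfrac12(\Theta_{J0}+\Theta_{J1})
&\ge\|T\|^2+\tfrac12\|V\|^2-\langle\Delta_{(1)}T,\Delta_{(2)}T\rangle-\langle V,(\Delta_{(1)}+\Delta_{(2)})T\rangle\\
&\ge\Theta_J+\tfrac14\|V\|^2-5\|\Delta\|_2^2 .
\end{aligned}$$
Hence $\sum_\ell\mathbb E_\ell\|V\|^2\le44/\theta$. This proves (2.7).

**Step 2.** For blocks $X,Y$, put $R_{XY}=\hat P_X+\hat Q_Y$ and
$$\begin{aligned}
\Gamma(X,Y)&=\operatorname*{mean}_{i\in X,\,j\in Y}\big[1+\theta\langle u_i,R_{XY}^{-1}v_j\rangle^2\big]\langle u_i,v_j\rangle\\
&=\langle m_X,m_Y'\rangle+\theta\big\langle K_X,(R_{XY}^{-1})^{[2]}L_Y\big\rangle .
\end{aligned}$$
By (2.5) and the bound on $\Theta$, we have $|\Gamma|\le2$.

Fix $J$, and put $\bar e(J)=e(J)+e(J0)+e(J1)$. We show that, whenever $X$ and $Y$ are halves or quarters of $J$,
$$\Gamma(X,Y)=\varphi(X)+\psi(Y)+O(\bar e(J)).\tag{2.8}$$
Here $\varphi(X)$ and $\psi(Y)$ are the means over $X$ and $Y$ of two functions of the index, which depend on $J$ but not on $X$ or $Y$. For the term $\langle m_X,m'_Y\rangle$ this is clear, the remainder being $\langle m_X-m_J,m_Y'-m_J'\rangle$.

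For the other term, apply $(R_{JJ}^{-1/2})^{[2]}$. Denote the images of $K_J,L_J,K_X,L_Y$ by $K,L,K',L'$, and the image of $R_{XY}$ by $R'=I+\Delta$. Then $0\prec R'\preceq4I$. By (2.5) and the triangle inequality,
$$\theta\big(\|K'-K\|^2+\|L'-L\|^2+\|\Delta\|_2^2\big)\lesssim\bar e(J).\tag{2.9}$$
With $\mathbf R=(R')^{[2]}$, we have the identity
$$\langle K',\mathbf R^{-1}L'\rangle=\langle K',L\rangle+\langle K,L'\rangle-\langle K,\mathbf RL\rangle+\langle Z_K,Z_L\rangle,$$
where $Z_K=\mathbf R^{-1/2}K'-\mathbf R^{1/2}K$ and $Z_L=\mathbf R^{-1/2}L'-\mathbf R^{1/2}L$. The first three terms on the right have the form $\varphi(X)+\psi(Y)$, apart from $-\langle\Delta_{(1)}K,\Delta_{(2)}L\rangle$. By (2.6), this exceptional term has modulus at most $\|\Delta\|_2^2$.

To estimate $Z_K$, let $\Pi$ be the spectral projection of $R'$ for the eigenvalues below $\frac12$. Then $\|\Pi\|_2\le2\|\Delta\|_2$. Apply (2.6) to the block $X$ with $\Xi=(R')^{-1/2}R_{JJ}^{-1/2}$, and to the block $J$ with $\Xi=R_{JJ}^{-1/2}$. Since $\mathbf R^{1/2}\preceq4I$, we obtain
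$$\|\Pi_{(1)}Z_K\|,\ \|\Pi_{(2)}Z_K\|\le5\|\Pi\|_2 .$$
Also $\mathbf R-I=\Delta_{(1)}+R'_{(1)}\Delta_{(2)}$, so
$$\|(I-\Pi)^{[2]}Z_K\|\le2\|K'-\mathbf RK\|\le2\|K'-K\|+10\|\Delta\|_2 .$$
Thus $\|Z_K\|\le2\|K'-K\|+30\|\Delta\|_2$, and likewise for $Z_L$. Together with (2.9), this proves (2.8).

**Step 3.** Next, we use the signs. Put $\Gamma^*(X,Y)=\Gamma(X,Y)-\Gamma(Y,X)$ and $g(J)=\Gamma^*(J0,J1)$. Let $\zeta_1,\dots,\zeta_4$ be the values of $\psi-\varphi$ on the quarters of $J$, from left to right. Since
$$\zeta_3-\zeta_2=\tfrac12(\zeta_3+\zeta_4-\zeta_1-\zeta_2)-\tfrac12(\zeta_2-\zeta_1)-\tfrac12(\zeta_4-\zeta_3),$$
formula (2.8) gives
$$\Gamma^*(J01,J10)=g(J)-\tfrac12\big(g(J0)+g(J1)\big)+O(\bar e(J)).$$
We have $|g|\le4$. Telescoping and (2.7) therefore yield $\sum_{\ell\le n-2}\mathbb E_\ell\,\Gamma^*(J01,J10)\lesssim1$.

If $X$ lies to the left of $Y$, then (2.4) and the inequality $1+\theta t^2\ge2\sqrt\theta\,t$ give
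$$\Gamma^*(X,Y)\ge\Gamma(X,Y)\ge2\sqrt\theta\operatorname{tr}\big(P_XR_{XY}^{-1}Q_Y\big).$$
Writing $\tau=2\theta$, we conclude that for every $\tau>0$,
$$\sum_{\ell\le n-2}\mathbb E_\ell\operatorname{tr}\big(P_{J01}(P_{J01}+Q_{J10}+\tau I)^{-1}Q_{J10}\big)\lesssim\tau^{-1/2}.\tag{2.10}$$

**Step 4.** For positive semidefinite $D\times D$ matrices $P,Q$ of trace $1$, we claim that
$$\int_{1/D}^\infty\operatorname{tr}\big(P(P+Q+\tau I)^{-1}Q\big)\frac{d\tau}\tau\ge\frac12\Big(1-\frac12\|P-Q\|_1\Big)^2.\tag{2.11}$$
Let $Z=(P^{1/2}\ \ Q^{1/2})$, and let $M=Z^TZ$, viewed as a $2\times2$ block matrix. We have
$$Z^T(ZZ^T+\tau I)^{-1}Z=I-\tau(M+\tau I)^{-1}.$$
So the trace in (2.11) equals $-\tau\operatorname{tr}\big(M_{21}[(M+\tau I)^{-1}]_{12}\big)$. The integral is therefore $\operatorname{tr}\big(M_{21}[\ln X]_{12}\big)$, where $X=M+I/D$ has trace $4$.

Let $Y$ be the conjugate of $X$ by $\operatorname{diag}(I,-I)$. By Lemma 1.4(1),
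$$4\operatorname{tr}\big(M_{21}[\ln X]_{12}\big)=\operatorname{tr}(X-Y)\ln X=\operatorname{tr}X(\ln X-\ln Y)\ge\tfrac18\|X-Y\|_1^2=2\|P^{1/2}Q^{1/2}\|_1^2 .$$
Lemma 1.4(2) now gives (2.11).

Integrating (2.10) against $d\tau/\tau$ over $[1/D,\infty)$, we find
$$\sum_{\ell\le n-2}\mathbb E_\ell\big(1-\tfrac12\|P_{J01}-Q_{J10}\|_1\big)^2\lesssim\sqrt D .$$
The entropy $-\operatorname{tr}P_J\ln P_J$ lies in $[0,\ln D]$. By Lemma 1.4(1), it exceeds its average over the two halves by at least $\frac12\|P_{J1}-P_J\|_1^2$. Hence $\sum_\ell\mathbb E_\ell\|P_{J1}-P_J\|_1^2\le2\ln D$, and likewise for $Q$. We may thus replace $P_{J01},Q_{J10}$ by $P_J,Q_J$ in the last display.

By convexity, $\mathbb E_\ell\|P_J-Q_J\|_1$ is nondecreasing in $\ell$, and it is at most $2$. Jensen's inequality gives
$$(n-1)\big(1-\tfrac12\mathbb E_n\|P_J-Q_J\|_1\big)^2\lesssim\sqrt D .$$
So there is an integer $n\lesssim\sqrt D$, depending only on $D$, for which
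$$\mathbb E_n\|P_J-Q_J\|_1\ge1.\tag{2.12}$$

**Step 5.** Finally, we rescale each block $J$ of generation $n$. Choose a symmetric orthogonal matrix $\Sigma_J$ with $\operatorname{tr}\Sigma_J(P_J-Q_J)=\|P_J-Q_J\|_1$. Define $M_J\succ0$ by $M_J^2=(2I-\Sigma_J)/\sqrt3$, so that $M_J^{-2}=(2I+\Sigma_J)/\sqrt3$. For $i\in J$, put $u_i'=M_Ju_i$ and $v_i'=M_J^{-1}v_i$. Then $\langle u_i',v_j'\rangle=\langle u_i,v_j\rangle$ within each block. By (2.12) and the arithmetic–geometric mean inequality,
$$\Big(\prod_i\|u_i'\|\|v_i'\|\Big)^{1/N}\le\frac1{2N}\sum_i\big(\|u_i'\|^2+\|v_i'\|^2\big)=\frac{4-\mathbb E_n\|P_J-Q_J\|_1}{2\sqrt3}\le\frac{\sqrt3}2 .$$
After normalization, the vectors of each block again satisfy (2.4). Induction on $k$ shows that, for $N=2^{nk}$,
$$\Big(\prod_i|\langle u_i,v_i\rangle|\Big)^{1/N}\le(\sqrt3/2)^k .$$
For general $N$, apply this to the first $2^{nk}$ indices, with $k=\lfloor(\log_2N)/n\rfloor$. It gives $k\le5\log_2(1/\delta)$, and hence $N\le(2/\delta)^{5n}$. □

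**Theorem 2.3** *Let $d\ge2$, and let the data be admissible. In (1.2), take $\alpha_n=n^{-\nu}$ with $0<\nu<1$, take $0<a\le\beta_n\le b<1$, and take $r_n\equiv r\in(0,2\alpha)$. Then, for $0<\varepsilon\le1$,*
$$\mathcal N_\varepsilon\{x_n\}\le M\varepsilon^{-4c_2\sqrt d},\qquad\text{and}\qquad\mathcal N_\varepsilon\{x_n\}\le M\varepsilon^{-2}\ \text{ if }d=2.$$
*The constant $M$ depends only on $d,\kappa,\nu,b,l$.*

*Proof* Constants $M_1,M_2,\dots$ depend only on the quantities just listed.

**Step 1.** First, we show that every $f$-chain satisfies
$$\mathcal N_\varepsilon\{q_k\}\le\big(8/(\mu\varepsilon^2)\big)^{c_2\sqrt{d+1}}.\tag{2.13}$$
Given jumps $m_i<n_i$ as in Definition 1.5, put
$$u_i=\frac{(Gq_{n_i},\,-\langle Gq_{n_i},q_{n_i}\rangle)}{2\sqrt2},\qquad v_j=\frac{(q_{m_j},\,1)}{\sqrt2}.$$
These vectors have norm at most $1$, and $4\langle u_i,v_j\rangle=\langle Gq_{n_i},q_{m_j}-q_{n_i}\rangle$. This is nonnegative for $i<j$. For $i\ge j$, strong monotonicity bounds it above by
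$$\langle Gq_{m_j},q_{m_j}-q_{n_i}\rangle-\mu\|q_{m_j}-q_{n_i}\|^2\le-\mu\|q_{m_j}-q_{n_i}\|^2 .$$
Theorem 2.2 with $\delta=\mu\varepsilon^2/4$ gives (2.13).

**Step 2.** Next, for $d=2$, we show that every finite $f$-chain $q_0,\dots,q_N$ satisfies
$$\sum_k\|q_{k+1}-q_k\|^2\le M_1.\tag{2.14}$$
Applied to subsequences, this gives $\mathcal N_\varepsilon\{q_k\}\le M_1\varepsilon^{-2}$.

Let $o$ be the fixed point of $f$. Deleting the initial terms equal to $o$ changes the sum by at most $4$, so assume $q_0\ne o$. The half-plane $\{x:\langle Gq_0,x-q_0\rangle\ge0\}$ contains the chain. By strong monotonicity, it does not contain $o$.

Mollify $f\circ P_C$ to obtain smooth $\kappa$-Lipschitz mappings $f_\delta:\mathbb R^2\to B$ that converge uniformly as $\delta\to0$, and put $G_\delta=I-f_\delta$. The zero of $G_\delta$ tends to $o$. For small $\delta$, take this zero as the origin. In suitable coordinates $x=e^\sigma(\cos\vartheta,\sin\vartheta)$, the convex hull of the chain then lies in the region $|\vartheta|<\pi/2$, $\|x\|\le2$. Write
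$$\langle G_\delta x,dx\rangle=e^{2\sigma}(g_1\,d\sigma+g_2\,d\vartheta).$$
Here $\mu\le g_1\le2$, $|g_2|\le1$ and $|\partial_\sigma g_i|\le4$.

Let $\psi(\sigma,\vartheta)$ be the value at angle $0$ of the solution of $d\sigma/d\vartheta=-g_2/g_1$ through $(\sigma,\vartheta)$. Then $|\psi-\sigma|\le\pi/(2\mu)$. By Gronwall's inequality, $\partial_\sigma\psi$ lies between two positive constants depending only on $\mu$. Also $d\psi=\partial_\sigma\psi\,(d\sigma+(g_2/g_1)\,d\vartheta)$. Hence $V=e^{2\psi}$ satisfies
$$\nabla V=\lambda G_\delta,\qquad M_2^{-1}\le\lambda\le M_2,\qquad0\le V\le M_2$$
in the region above, for a scalar function $\lambda$.

With $h=q_{k+1}-q_k$, we have $\langle G_\delta(q_k+th),h\rangle\ge\mu t\|h\|^2-o(1)$ as $\delta\to0$, uniformly for $t\in[0,1]$. It follows that
$$V(q_{k+1})-V(q_k)\ge\frac{\mu\|h\|^2}{2M_2}-o(1).$$
Summing over $k$ and letting $\delta\to0$ proves (2.14).

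**Step 3.** Finally, we compare the iterates with a chain. Put $T=T_r(I-rA)$ and
$$Z_nx=W_n\big(\alpha_nf(W_nx)+(1-\alpha_n)Tx\big),\qquad e_n=\|Z_nx_n-x_n\|.$$
The mapping $Z_n$ is $(1-\mu\alpha_n)$-Lipschitz. By (1.1), $\sup_C\|Z_{n+1}-Z_n\|\le M_3n^{-1-\nu}$. With $c=(1-b)\mu$, we get
$$e_{n+1}\le M_3n^{-1-\nu}+\|Z_nx_{n+1}-Z_nx_n\|+\|Z_nx_n-x_{n+1}\|\le(1-cn^{-\nu})e_n+M_3n^{-1-\nu}.$$
Choose $n_1$ with $cn_1^{1-\nu}\ge2$, and put $M_4=\max\{2n_1,2M_3/c\}$. Induction gives $e_n\le M_4/n$. In particular, $\|x_{n+1}-x_n\|\le M_4/n$.

Let $\xi_n$ be the fixed point of the contraction obtained from $Z_n$ by replacing $W_n$ with $W$. By (1.1),
$$\|x_n-\xi_n\|\le\frac{e_n+4l^{n+1}/(1-l)}{\mu\alpha_n}\le M_5n^{\nu-1}.$$
For $n\ge2$, put $q_n=\alpha_nf(W\xi_n)+(1-\alpha_n)T\xi_n$. Then $\xi_n=Wq_n$ and
$$(I-TW)q_n=-t_n\tilde Gq_n,\qquad\text{where }\ \tilde G=I-fW^2,\quad t_n=\frac{\alpha_n}{1-\alpha_n}.$$
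Since $I-TW$ is monotone, for $k<j$ we obtain
$$(t_k-t_j)\langle\tilde Gq_k,q_j-q_k\rangle\ge t_j\langle\tilde Gq_k-\tilde Gq_j,q_k-q_j\rangle\ge0 .$$
As $t_k>t_j$, the sequence $\{q_n\}$ is a chain for the $\kappa$-Lipschitz mapping $fW^2$.

Let $n_0\ge2$ be the least integer with $M_5n_0^{\nu-1}\le\varepsilon/4$. The number of jumps of $\{x_n\}$ that start before $n_0$ is at most
$$1+\varepsilon^{-1}\sum_{n<n_0}M_4/n\le M_6\varepsilon^{-1}\ln(2/\varepsilon).$$
Each later jump gives an $(\varepsilon/2)$-jump of $\{q_n\}$, because $W$ is nonexpansive. Now (2.13) and (2.14) prove the theorem. □

**Corollary 2.4** *Fix the parameters as in Theorem 2.3. Let $p(d,\kappa)$ be the infimum of those $p$ for which $\mathcal N_\varepsilon\{x_n\}=O(\varepsilon^{-p})$ uniformly over admissible data in $\mathbb R^d$ with contraction constant $\kappa$. Then $p(2,\kappa)=2$, and for $d\ge3$,*
$$2+c_1\min\Big\{\frac\kappa{\sqrt{1-\kappa^2}},\,d^{1/3}\Big\}\le p(d,\kappa)\le4c_2\sqrt d .$$

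We have not determined the order of $\sup_\kappa p(d,\kappa)$ between $d^{1/3}$ and $d^{1/2}$. The gap parallels the one between $\log^2N$ and $\log^3N$ for the approximate rank of the $N\times N$ triangular sign matrix in [16].

## 3 Applications

The lower bound does not require an infinite family. It holds already for convex minimization, the most special case treated in [5, Theorem 3.5].

**Theorem 3.1** *Let $d,\kappa,p,f,m_0,\varepsilon_0$ be as in Theorem 2.1, and let the parameters satisfy* (a)–(c). *For every $0<\varepsilon<\varepsilon_0$, there is a Lipschitz convex function $h:B\to\mathbb R$ such that the sequence (1.2), with $C=B$, $S_i=I$, $A=0$ and $F(x,y)=h(y)-h(x)$, has at least $m_0\varepsilon^{-p}$ jumps of size $\varepsilon$.*

*Proof* Take the chain $q_0,\dots,q_N$ and the sets $K_k$ from Step 1 of the proof of Theorem 2.1. Put $h_k=\sum_{j\le k}\delta_j\operatorname{dist}(\cdot,K_j)$, with $\delta_0=1$ and positive numbers $\delta_j$ chosen successively. The set of minimizers of $h_k$ is $K_k$. By Lemma 1.3, the iterates for $h_k$ satisfy $\|x_{n_k}-q_k\|<\varepsilon/2$ for some $n_k$ larger than the earlier choices.

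Here $T_rx$ minimizes $h+\|\cdot-x\|^2/(2r)$ over $B$. By strong convexity, passing from $h_k$ to $h_{k+1}$ moves $T_rx$ by at most $r\delta_{k+1}$. Each step of (1.2) is nonexpansive. So a small enough $\delta_{k+1}$ preserves the finitely many strict inequalities already obtained. The function $h=h_N$ has the required property. □

Next, we apply Theorem 2.2 to vertical sets. Give the Heisenberg group $\mathbb C^m\times\mathbb R$ the Korányi metric $\varrho(\xi,\xi')=(\|w'-w\|^4+4\Lambda(\xi,\xi')^2)^{1/4}$, in which the whole group has dimension $2m+2$.

**Theorem 3.2** *For every $s>0$, every bounded $s$-vertical subset of $\mathbb C^m\times\mathbb R$ has upper box dimension at most $2c_2\sqrt{2m+2}$. For all large $m$, there are an $s>0$ and a bounded $s$-vertical set of upper box dimension at least $m^{1/3}/8$.*

*Proof* List an $\varepsilon$-separated finite subset in increasing order as $\xi_0,\dots,\xi_N$. Verticality gives $\Lambda(\xi_{i-1},\xi_i)\ge\varepsilon^2/\sqrt{s^2+4}$. The bounded vectors $u_i=(1,-z_{i-1},\mathrm iw_{i-1})$ and $v_j=(z_j,1,w_j)$ in $\mathbb R^{2m+2}$ satisfy $\langle u_i,v_j\rangle=\Lambda(\xi_{i-1},\xi_j)$. Since $\Lambda$ is antisymmetric, (2.4) holds. After scaling, Theorem 2.2 gives the first assertion.

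For the second, use Step 5 of the proof of Theorem 2.1 with $N=\lfloor\exp(m^{1/3}/2-2)\rfloor$. By (2.3), that set contains $N^n$ points at mutual distance at least $32^{-n}$. Its upper box dimension is thus at least $\ln N/\ln32$, which exceeds $m^{1/3}/8$ for large $m$. □
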